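# AN OPTIMAL RANDOMIZED GRADIENT PROJECTION FOR THREE-DIMENSIONAL ELLIPTIC PROBLEMS WITH ARBITRARY CONVEX NODAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel preconditioning makes the rate of gradient projection independent of the mesh size, but it destroys the separability that makes the Euclidean projection cheap. We show that both advantages can be kept. Consider a quadratic function of $N$ nodal vectors on a uniformly refined mesh in dimension $d\ge3$, with a Hessian spectrally equivalent to the $H^1$ inner product, and restrict each nodal vector to its own closed convex set. We describe a randomized iteration that reduces the expected error in the cost function by a factor independent of the mesh size, the sets, and the number of components. A step takes one multiplication by the Hessian, $O(N)$ Euclidean projections onto the nodal sets, and $O(N)$ operations with nodal vectors. The method visits discrete Cantor sets of nodes, on which the preconditioner is both bounded and cheap to evaluate. It extends to Lipschitz strongly monotone operators and to dual problems of contact with given friction. In the plane, the cost grows by logarithmic factors.

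**Key words.** Quadratic programming, separable convex constraints, gradient projection, multilevel preconditioning, optimal complexity.

**AMS subject classifications.** 65K15, 65N55, 90C20, 90C25.

## 1. Introduction

Discretized linear elliptic equations can be solved at a cost proportional to the number of unknowns. An important aim of the convergence theory of quadratic programming has been to achieve the same for variational inequalities. We consider the problem

$$
\min_x F(x),\qquad F=f+j,\qquad f(x)=\tfrac12x^TAx-x^Tb,\qquad j(x)=\sum_{i=1}^N j_i(x_i). \tag{1.1}
$$

Here $x_i\in\mathbb R^m$ are the nodal values of a piecewise linear function $u_x$ on a mesh of size $h$ in a domain $D\subset\mathbb R^d$. The functions $j_i:\mathbb R^m\to(-\infty,\infty]$ are closed, proper and convex, and the symmetric matrix $A$ satisfies

$$
\underline a\,\|u_x\|_{H^1(D)}^2\le x^TAx\le\overline a\,\|u_x\|_{H^1(D)}^2,\qquad \underline a>0. \tag{1.2}
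$$

We denote the solution by $\widehat x$ and call $x$ feasible if $j(x)<\infty$. A *nodal projection* is an evaluation of $(I+\alpha\partial j_i)^{-1}$ for some $\alpha>0$. If $j_i$ is the indicator function of a set $\Omega_i$, this is the Euclidean projection onto $\Omega_i$. We shall use no other information about $j_i$. Thus (1.1) includes obstacles, the simplex constraints of multiphase models, bounds on the length of a vector field or on the eigenvalues of a symmetric tensor field, and elastic contact with given friction.

For bound constraints, the decrease of the cost function in a Euclidean gradient projection step was estimated in terms of the spectrum of $A$ by Schöberl [18] and by Dostál and Schöberl [8]. Dostál [6] extended the estimate to step lengths up to $2\|A\|^{-1}$, and Taylor, Hendrickx, and Glineur [22] found the sharp factor for general convex terms. Under (1.2), this factor is $1-O(h^2)$. Acceleration [15] gives $O(h^{-1})$ steps per digit of accuracy, that is, work of order $N^{4/3}$ in three dimensions. We know of no better published bound for general $j_i$ accessed by nodal projections.

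More is known for special constraints. If they act only on the boundary or on interfaces, domain decomposition yields scalable algorithms [7, 18, 19]. Multigrid methods for scalar obstacles have global estimates that deteriorate under refinement [9, 21]. The constant governing the global rate of monotone multigrid was recently shown to be of order $|\log h|^2$ for $d=2$ and $h^{-2/3}$ for $d=3$ [23]. Chen, Peng, and Wang [4] gave a randomized algorithm for graph Laplacians with scalar bounds whose cost is linear up to polylogarithmic factors. These obstacle results use the ordering of the real line. For vector-valued constraints there are globally convergent multigrid methods [10], but their theory gives no global rate independent of $h$.

The purpose of this paper is to show that, for $d\ge3$ and uniformly refined meshes, *every* problem (1.1), (1.2) can be solved to expected relative accuracy $\varepsilon$ by $O(\log(1/\varepsilon))$ steps, each consisting of one multiplication by $A$, $O(N)$ nodal projections, and $O(mN)$ arithmetic operations. The algorithm constructs no coarse constraints and identifies no active set.

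As in Schöberl's work, the outer iteration is an inexact gradient projection in the norm of a preconditioner, here that of Bramble, Pasciak, and Xu [3]. We compute the projection by a randomized block version of the methods of Hildreth [12] and Dykstra [2], also known as dual coordinate ascent [20]. It is known that the rate of such methods depends on the diagonal blocks of the Hessian rather than on its norm [11, 14, 17]. Random projections have also been combined with tree data structures to solve linear systems [13]. Our contribution is the choice of blocks. For $d\ge3$, the multilevel preconditioner is uniformly bounded on Cantor sets of dimension less than $d-2$. If that dimension is positive, the preconditioner can also be evaluated on the set at a bounded cost per point.

## 2. The preconditioned projection computed by Euclidean projections

We write $\|\cdot\|$ for the Euclidean norm and $\|z\|_C^2=z^TCz$. Let $C$ be a symmetric matrix of order $mN$, and let the nodes be partitioned into $K$ blocks, some of which may be empty. For a block $S$, let $z_S$ agree with $z$ on $S$ and vanish elsewhere. We assume that, for some $\gamma\ge1$,

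$$
C\ge I,\qquad \|z_S\|_C^2\le\gamma\|z_S\|^2\quad\text{for all $z$ and all blocks $S$}, \tag{2.1}
$$

and we put $B=C^{-1}$ and $\alpha=2\gamma$. No bound on $\|C\|$ is needed.

Let $M(x)=M_1(x_1)\times\dots\times M_N(x_N)$, where the $M_i$ are maximal monotone operators on $\mathbb R^m$. For (1.1) we take $M_i=\partial j_i$. The map $P=(I+\alpha M)^{-1}$ acts node by node. Given vectors $x$ and $g$, we wish to approximate the unique solution $y^*$ of

$$
0\in g+B(y^*-x)+M(y^*). \tag{2.2}
$$

For constraints, $y^*$ is the projection of $x-Cg$ onto the feasible set in the norm $\|\cdot\|_B$. Following [6], we define the reduced gradient $\widetilde g$ of a pair $(y,q)$ by

$$
P(y-\alpha q)=y-\alpha\widetilde g .
$$

Notice that $\widetilde g_i$ depends only on $y_i$ and $q_i$.

**ALGORITHM 2.1.** Given $x$, $g$ and $\varepsilon\in(0,1)$, put $T=\lceil\frac32\gamma K\ln(15\gamma^2/\varepsilon)\rceil$. All draws below are uniform and independent.

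1. Set $y=x$, $q=g$, and draw $\tau\in\{T,\dots,T+K-1\}$.
2. Repeat $\tau$ times: draw a block $S$, compute $\widetilde g_S$ for the pair $(y,q)$, and set
$$
y\leftarrow y-C\widetilde g_S,\qquad q\leftarrow q-\widetilde g_S .
$$
3. Return $x^+=P(y-\alpha q)$.

The iteration preserves the relation $y-x=C(q-g)$. Hence, with

$$
q^*=g+B(y^*-x),\qquad e=q-q^*,
$$

we have $y-y^*=Ce$ and $\|e\|_C=\|y-y^*\|_B$. The point $w=P(y-\alpha q)$ satisfies $\widetilde g-q\in M(w)$, while $-q^*\in M(y^*)$. By monotonicity,

$$
\Delta:=(\widetilde g-e)^T(w-y^*)=(\widetilde g-e)^T(Ce-\alpha\widetilde g)\ge0. \tag{2.3}
$$

We measure the state of the iteration and the quality of $w$ by

$$
V=\|e\|_C^2+\alpha\|e\|^2,\qquad R=\|w-y^*\|_B^2+2\Delta .
$$

A function similar to $V$ was used by Defazio [5].

**LEMMA 2.2.** *Let (2.1) hold, and let $V'$ be the value of $V$ after one block update from a given state. Then*

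$$
K(V-\mathbb E V')\ge\max\Big\{\frac{2V}{3\gamma},\ \frac{R}{5\gamma}\Big\}.
$$

*Proof.* The update replaces $e$ by $e-\widetilde g_S$. Summing over the blocks and using (2.1), we get

$$
K(V-\mathbb EV')\ge2\widetilde g^T(Ce+\alpha e)-(\gamma+\alpha)\|\widetilde g\|^2 .
$$

By (2.3), $\widetilde g^T(Ce+\alpha e)=\Delta+\|e\|_C^2+\alpha\|\widetilde g\|^2$. Since $\alpha=2\gamma$, it follows that

$$
K(V-\mathbb EV')\ge W:=2\Delta+2\|e\|_C^2+\gamma\|\widetilde g\|^2 .
$$

From $C\ge I$ we obtain

$$
V\le3\gamma\|e\|_C^2, \tag{2.4}
$$

so that $W\ge2V/(3\gamma)$. From $B\le I$ and the Cauchy–Schwarz inequality we obtain

$$
\|w-y^*\|_B^2\le\big(\|e\|_C+2\gamma\|\widetilde g\|\big)^2\le\big(\tfrac12+4\gamma\big)\big(2\|e\|_C^2+\gamma\|\widetilde g\|^2\big).
$$

As $\Delta\ge0$, this gives $R\le5\gamma W$. $\square$

The lemma bounds $R$ by the decrease of $V$ multiplied by $K$. The random stopping index removes this large factor.

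**LEMMA 2.3.** *Let (2.1) hold, and let $R_\tau$ be the value of $R$ when Algorithm 2.1 stops, so that $w=x^+$. Then*

$$
\mathbb E R_\tau\le\varepsilon\|x-y^*\|_B^2 .
$$

*Proof.* Let $V_t$ and $R_t$ be the values after $t$ updates of an indefinitely continued iteration. Since $\tau$ is independent of the blocks drawn, Lemma 2.2 gives

$$
\mathbb ER_\tau=\frac1K\sum_{t=T}^{T+K-1}\mathbb ER_t\le5\gamma\sum_{t=T}^{T+K-1}(\mathbb EV_t-\mathbb EV_{t+1})\le5\gamma\,\mathbb EV_T .
$$

The same lemma gives $\mathbb EV_T\le\exp(-2T/(3\gamma K))V_0$, and $V_0\le3\gamma\|x-y^*\|_B^2$ by (2.4). It remains to insert the value of $T$. $\square$

## 3. The multilevel preconditioner on Cantor sets of nodes

Let $\mathcal T_0$ be a conforming simplicial mesh of a $d$-dimensional polyhedral domain or surface. Let $\mathcal T_1,\dots,\mathcal T_L$ arise by regular refinement, in which each simplex is divided into $2^d$ children by means of the midpoints of its edges. We assume that the meshes are conforming and uniformly shape regular. In particular, at most $\nu$ simplices of any $\mathcal T_l$ share a vertex. Homogeneous Dirichlet conditions may be imposed on a union of closed boundary faces of $\mathcal T_0$.

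The nodes $\xi_1,\dots,\xi_N$ are the vertices of $\mathcal T_L$ outside the Dirichlet part. We put $h=2^{-L}$, so that $N$ is of order $2^{dL}$. Let $\phi_{l,k}$ be the piecewise linear nodal basis functions of level $l$, and let $I_l$ be the interpolation matrix with entries $\phi_{l,k}(\xi_i)$. For $\beta\ge0$, define

$$
C=\sum_{l=0}^L2^{-\beta(L-l)}I_lI_l^T, \tag{3.1}
$$

acting separately on each of the $m$ components. Since $I_L=I$, we have $C\ge I$.

We shall use the classical optimality theorem for this preconditioner [1, 16]. If $D\subset\mathbb R^d$ is a bounded Lipschitz polyhedron and $\beta=d-2$, then there are $c_1,c_2>0$, independent of $L$, such that

$$
c_1\|u_x\|_{H^1(D)}^2\le h^{d-2}\,x^TC^{-1}x\le c_2\|u_x\|_{H^1(D)}^2 . \tag{3.2}
$$

The constants do not depend on $m$, as (3.2) holds componentwise.

Let now $\beta>0$, and fix an integer $r>d/\beta$. Number the children of each simplex and the vertices of each simplex of $\mathcal T_L$. For every node, select one simplex of $\mathcal T_L$ that has it as a vertex. The node is then determined by its address

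$$
(\sigma_0,\sigma_1,\dots,\sigma_L;v).
$$

Here $\sigma_0\in\mathcal T_0$ is the coarsest ancestor of the selected simplex, the digit $\sigma_l\in\{1,\dots,2^d\}$ specifies the child taken at level $l$, and $v\in\{0,\dots,d\}$ specifies the vertex.

Call the digit $\sigma_l$, $1\le l\le L$, *free* if $r$ divides $L-l$. A block is specified by $\sigma_0$, $v$ and all digits that are not free, and it consists of the nodes whose addresses agree with these data. For $d=3$, $\beta=1$ and $r=4$, a block is thus contained in a discrete Cantor set of dimension $3/4$.

Exactly $\lceil(L-l)/r\rceil$ of the digits $\sigma_{l+1},\dots,\sigma_L$ are free. Hence a block has at most $n=2^{d\lceil L/r\rceil}$ nodes, and the number $K$ of blocks satisfies

$$
Kn=(d+1)\,|\mathcal T_0|\,2^{dL}=O(N). \tag{3.3}
$$

**LEMMA 3.1.** *Let $\beta>0$. Then the matrix (3.1) and the blocks defined above satisfy (2.1) with*

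$$
\gamma=\frac{2^d\nu}{1-2^{d/r-\beta}} .
$$

*Proof.* We may assume that $m=1$. If $\phi_{l,k}(\xi_i)>0$, then $k$ is a vertex of the level $l$ ancestor of the simplex selected for $\xi_i$. There are at most $\nu$ such ancestors, and each of them accounts for at most $2^{d\lceil(L-l)/r\rceil}$ nodes of a block $S$. Therefore

$$
\sum_{i\in S}\phi_{l,k}(\xi_i)\le2^d\nu\,2^{d(L-l)/r}.
$$

Using the Cauchy–Schwarz inequality and $\sum_k\phi_{l,k}\le1$, we get

$$
\|I_l^Tz_S\|^2\le\sum_k\Big(\sum_{i\in S}\phi_{l,k}(\xi_i)\Big)\Big(\sum_{i\in S}\phi_{l,k}(\xi_i)z_i^2\Big)\le2^d\nu\,2^{d(L-l)/r}\|z_S\|^2 .
$$

Multiply by $2^{-\beta(L-l)}$ and sum over $l$. $\square$

The correction $C\widetilde g_S$ is in general a full vector, so we must avoid forming it. Instead we keep the sum $p$ of all the vectors $\widetilde g_S$ used so far. Then $q=g-p$ and $y=x-Cp$, and an update needs these vectors only on the current block.

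**LEMMA 3.2.** *Let $\beta>0$. After an initialization of cost $O(mN)$, a vector $p$, initially zero, can be stored so that each of the following takes $O(mn)$ operations: evaluating $p$ and $Cp$ on a block, and adding to $p$ a vector supported on a block. The whole vector $Cp$ can be evaluated in $O(mN)$ operations.*

*Proof.* We store $p_l=I_l^Tp$ for $l=0,\dots,L$, so that $p_L=p$. Let $Q_l$ be the interpolation from level $l-1$ to level $l$. Then $I_{l-1}=I_lQ_l$ and $Cp=z_L$, where

$$
z_0=2^{-\beta L}p_0,\qquad z_l=Q_lz_{l-1}+2^{-\beta(L-l)}p_l . \tag{3.4}
$$

Carrying out (3.4) at all vertices costs $O(mN)$.

For a block $S$, let $\mathcal T_l(S)$ consist of the simplices of level $l$ whose addresses $(\sigma_0,\dots,\sigma_l)$ agree with the data specifying $S$. Then

$$
\sum_{l=0}^L|\mathcal T_l(S)|=\sum_{l=0}^Ln\,2^{-d\lceil(L-l)/r\rceil}\le\frac{n}{1-2^{-d/r}} . \tag{3.5}
$$

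These simplices and their vertices can be listed in $O(n)$ operations by descending from $\sigma_0$.

The row of $Q_l$ belonging to a vertex of a simplex has at most two nonzero entries, and they belong to vertices of its parent. To evaluate $z_L$ on $S$, it is therefore enough to carry out (3.4) at the vertices of $\mathcal T_l(S)$, $l=0,\dots,L$.

If $\delta$ is supported on $S$, adding it to $p$ changes $p_l$ by $\delta_l$, where $\delta_L=\delta$ and $\delta_{l-1}=Q_l^T\delta_l$. By the same property of $Q_l$, the vector $\delta_l$ is supported on the vertices of $\mathcal T_l(S)$. In both cases, (3.5) bounds the cost by $O(mn)$. $\square$

We count the drawing of a random integer as one operation.

**LEMMA 3.3.** *Let $C$ be given by (3.1), and let $\varepsilon$ be fixed. If $\beta>0$, every run of Algorithm 2.1 with the above blocks takes $O(N)$ nodal projections and $O(mN)$ other operations. If $\beta=0$, $L\ge2$, and the blocks are single nodes, then (2.1) holds with $\gamma=L+1$, and the respective bounds are $O(NL\log L)$ and $O(mNL^2\log L)$.*

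*Proof.* For $\beta>0$, Lemma 3.1 gives $\tau=O(K)$, and we apply Lemma 3.2 and (3.3). For $\beta=0$, each diagonal entry of $I_lI_l^T$ is at most one. Thus we can take $\gamma=L+1$ and $K=N$, so that $\tau=O(NL\log L)$. The procedure of Lemma 3.2 now visits one simplex on each level and costs $O(mL)$ per update. $\square$

## 4. Decrease of the cost function

As in [6], we compare $F$ with a function whose Hessian is easier to handle. For a symmetric positive definite matrix $B$, a point $x$ and $g=Ax-b$, let

$$
F_x(y)=f(x)+g^T(y-x)+\tfrac12\|y-x\|_B^2+j(y). \tag{4.1}
$$

Its minimizer is the solution $y^*$ of (2.2) with $M=\partial j$. The next estimate is essentially that of [6, 8].

**LEMMA 4.1.** *Let $\mu B\le A$ with $\mu\in(0,1]$, and let $x$ be feasible. Then*

$$
\min F_x-F(\widehat x)\le(1-\mu)\big(F(x)-F(\widehat x)\big).
$$

*Proof.* For $y=x+\mu(\widehat x-x)$, the convexity of $j$ gives

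$$
F_x(y)\le f(x)+\mu g^T(\widehat x-x)+\frac\mu2\|\widehat x-x\|_A^2+(1-\mu)j(x)+\mu j(\widehat x).
$$

The right-hand side equals $(1-\mu)F(x)+\mu F(\widehat x)$. $\square$

**LEMMA 4.2.** *Let (2.1) hold, let $B=C^{-1}$ satisfy $\mu B\le A\le B$ with $\mu>0$, and let $x^+$ be the output of Algorithm 2.1 for $M=\partial j$, $g=Ax-b$ and $\varepsilon=1/2$. Then $x^+$ is feasible, and*

$$
\mathbb EF(x^+)-F(\widehat x)\le(1-\mu/2)\big(F(x)-F(\widehat x)\big)\quad\text{for feasible }x, \tag{4.2}
$$

$$
\mathbb EF(x^+)-F(\widehat x)\le\|x-\widehat x\|_B^2\quad\text{for every }x. \tag{4.3}
$$

*Proof.* We use the notation of Section 2 for the final state. Since $\widetilde g-q\in\partial j(x^+)$, the point $x^+$ is feasible, and

$$
\begin{aligned}
F_x(x^+)-F_x(y^*)&=(q^*)^T(x^+-y^*)+\tfrac12\|x^+-y^*\|_B^2+j(x^+)-j(y^*)\\
&\le\tfrac12\|x^+-y^*\|_B^2+(\widetilde g-e)^T(x^+-y^*)=\tfrac12R_\tau .
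\end{aligned}
$$

As $A\le B$, we have $F\le F_x$. Lemma 2.3 thus gives

$$
\mathbb EF(x^+)\le F_x(y^*)+\tfrac14\|x-y^*\|_B^2 . \tag{4.4}
$$

By strong convexity, $F_x(z)\ge F_x(y^*)+\frac12\|z-y^*\|_B^2$ for all $z$. Taking $z=x$ and using (4.4), we get $\mathbb EF(x^+)\le\frac12F(x)+\frac12F_x(y^*)$, and (4.2) follows from Lemma 4.1. Taking $z=\widehat x$ and using the convexity of $f$, we get

$$
F_x(y^*)\le F(\widehat x)+\tfrac12\|x-\widehat x\|_B^2-\tfrac12\|y^*-\widehat x\|_B^2 .
$$

Together with (4.4) and $\|x-y^*\|_B^2\le2\|x-\widehat x\|_B^2+2\|y^*-\widehat x\|_B^2$, this proves (4.3). $\square$

We can now combine the estimates of the decrease and of the cost.

**THEOREM 4.3.** *Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polyhedron with the uniformly refined meshes of Section 3. Let $A$ satisfy (1.2), and let the $j_i$ be arbitrary closed proper convex functions on $\mathbb R^m$. Multiply $F$ by $c_1h^{2-d}/\overline a$, and put*

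$$
\beta=d-2,\qquad \mu=\frac{\underline a\,c_1}{\overline a\,c_2}.
$$

*Starting from a feasible $x^0$, let $x^{k+1}$ be the output of Algorithm 2.1 for $x=x^k$, $g=\nabla f(x^k)$ and $\varepsilon=1/2$, with the matrix (3.1) and the blocks of Lemma 3.3. Then all iterates are feasible and*

$$
\mathbb EF(x^k)-F(\widehat x)\le(1-\mu/2)^k\big(F(x^0)-F(\widehat x)\big).
$$

*If $d\ge3$, each step takes one multiplication by $A$, $O(N)$ nodal projections, and $O(mN)$ other operations. If $d=2$ and $L\ge2$, the last two bounds are $O(NL\log L)$ and $O(mNL^2\log L)$. For given $\underline a$ and $\overline a$, neither $\mu$ nor the implied constants depend on $L$, $m$, $b$, or the $j_i$.*

*Proof.* By (1.2) and (3.2), the scaled Hessian satisfies $\mu B\le A\le B$. Apply (4.2) conditionally on each iterate, and use Lemma 3.3. $\square$

The bounds on the cost hold in every run. By Markov's inequality, $\lceil2\mu^{-1}\ln(1/(\eta\delta))\rceil$ steps give relative error at most $\eta$ with probability at least $1-\delta$.

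Since (4.3) admits infeasible starting points, we can also use nested iteration, without requiring the feasible sets of different levels to be nested.

**COROLLARY 4.4.** *Let $d\ge3$, and let a problem as in Theorem 4.3 be given on each level $l=0,\dots,L$, with common $\underline a$ and $\overline a$. Suppose that, for some $\delta,\theta>0$, their solutions $\widehat u_l$ satisfy*

$$
\|\widehat u_l-\widehat u_{l-1}\|_{H^1}\le\delta2^{-\theta l},\qquad \widehat u_{-1}=0 .
$$

*Then a feasible $u_L$ with $(\mathbb E\|u_L-\widehat u_L\|_{H^1}^2)^{1/2}\le\delta h^\theta$ can be computed by $O(1)$ multiplications by the Hessian of each level, $O(N)$ nodal projections, and $O(mN)$ other operations in total.*

*Proof.* By (4.2), (4.3) and $F(x)-F(\widehat x)\ge\frac12\|x-\widehat x\|_A^2$, any starting point gives

$$
\mathbb E\|x^k-\widehat x\|_A^2\le2\mu^{-1}(1-\mu/2)^{k-1}\|x^0-\widehat x\|_A^2,\qquad k\ge1 .
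$$

Hence a number $k$ of steps independent of the level divides the root mean square $H^1$ error by at least $1+2^\theta$. Obtain $u_l$ by $k$ steps from $u_{l-1}$, with $u_{-1}=0$. The errors $\epsilon_l$ satisfy $\epsilon_{-1}=0$ and $\epsilon_l\le(\epsilon_{l-1}+\delta2^{-\theta l})/(1+2^\theta)$, so $\epsilon_l\le\delta2^{-\theta l}$ by induction. The costs form a geometric series. $\square$

## 5. Nonlinear, dual, and planar problems

Section 2 used only monotonicity. The method therefore applies also to variational inequalities that have no cost function.

**THEOREM 5.1.** *Let $C=B^{-1}$ be given by (3.1) with $\beta>0$, and let the $M_i$ be maximal monotone. Let $G:\mathbb R^{mN}\to\mathbb R^{mN}$ satisfy, for some $\mu\in(0,1]$ and all $x,z$,*

$$
(G(x)-G(z))^T(x-z)\ge\mu\|x-z\|_B^2,\qquad\|G(x)-G(z)\|_C\le\|x-z\|_B .
$$

*Let $\widehat x$ solve $0\in G(\widehat x)+M(\widehat x)$. Then Algorithm 2.1, applied to $\mu M$ with $g=\mu G(x)$ and $\varepsilon=\mu^4/64$, satisfies*

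$$
\big(\mathbb E\|x^+-\widehat x\|_B^2\big)^{1/2}\le(1-\mu^2/4)\|x-\widehat x\|_B .
$$

*For fixed $\mu$, it takes one evaluation of $G$, $O(N)$ nodal resolvents, and $O(mN)$ other operations.*

*Proof.* We have $y^*=(I+\mu CM)^{-1}(x-\mu CG(x))$. In the norm $\|\cdot\|_B$, the resolvent is nonexpansive, and expansion of the square shows that $I-\mu CG$ has Lipschitz constant at most $\sqrt{1-\mu^2}\le1-\mu^2/2$. The map $x\mapsto y^*$ is thus a contraction, and its fixed point is $\widehat x$. In particular, $\|x-y^*\|_B\le2\|x-\widehat x\|_B$. Lemma 2.3 gives $(\mathbb E\|x^+-y^*\|_B^2)^{1/2}\le\frac14\mu^2\|x-\widehat x\|_B$. The triangle inequality and Lemma 3.3 finish the proof. $\square$

By (3.2), for $d\ge3$ the hypotheses hold after scaling for any operator that is strongly monotone and Lipschitz continuous from $H^1$ to its dual, with $\mu$ independent of $h$.

In dual formulations of contact problems, the Hessian is comparable to $C$ rather than to $C^{-1}$. The same blocks can then be used directly, in the block coordinate descent of [17].

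**THEOREM 5.2.** *Let $C$ be given by (3.1) with $\beta>0$, and consider (1.1) with $\mu C\le A\le C$, $\mu>0$, in place of (1.2). Given a feasible $x$, set $y=x$, $g=Ax-b$, and repeat $\lceil\gamma K\rceil$ times the following update: draw a block $S$, and set*

$$
y_i\leftarrow(I+\gamma^{-1}\partial j_i)^{-1}(y_i-\gamma^{-1}q_i),\quad i\in S,\qquad\text{where } q=g+C(y-x).
$$

*The result $x^+$ is feasible and satisfies (4.2). It takes one multiplication by $A$, $O(N)$ nodal projections, and $O(mN)$ other operations.*

*Proof.* Let $\Phi$ be the function (4.1) with $C$ in place of $B$, so that $F\le\Phi$. Let $y'$ be the result of one update. Bounding the quadratic term on each block by (2.1) and summing over the blocks, we get

$$
K\big(\mathbb E\Phi(y')-\Phi(y)\big)\le\min_z\Big\{q^T(z-y)+\frac\gamma2\|z-y\|^2+j(z)-j(y)\Big\}.
$$

Apply Lemma 4.1 to $\Phi$, with $C$, $\gamma I$ and $1/\gamma$ in place of $A$, $B$ and $\mu$. It shows that the minimum is at most $-(\Phi(y)-\min\Phi)/\gamma$. The updates therefore reduce the expectation of $\Phi-\min\Phi$ at least by half, so that $\mathbb EF(x^+)\le\frac12F(x)+\frac12\min\Phi$. Lemma 4.1 with $B=C$ now gives (4.2). The cost follows from (3.3) and Lemma 3.2 with $p=y-x$. $\square$

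For example, let $A$ be the scaled stiffness matrix of a three-dimensional elastic body clamped on a part of its boundary. By Korn's inequality and (3.2), $C\le A^{-1}\le\mu^{-1}C$. Let $Z$ restrict a vector to the nodes of a contact surface made of unclamped boundary faces of $\mathcal T_0$. The trace of a nodal basis function is a nodal basis function or zero, so $ZCZ^T$ is the matrix (3.1) of the surface, with $d=2$ and $\beta=1$. Theorem 5.2 thus applies to the scaled dual Hessian $\mu ZA^{-1}Z^T$, with bounds on the normal forces and arbitrary given convex friction sets for the tangential forces.

Finally, we show that the exceptional role of the plane does not come from our analysis alone. Let $A$ act separately on the $m$ components, and let $x^0=0$. Call a method *componentwise* if a component can be nonzero in the argument of a nodal projection, or in the output, only when it is nonzero somewhere in $b$ or in the result of an earlier projection. The iteration of Theorem 4.3 has this property. The definition admits any scalar preconditioner and any random or adaptive order of projections.

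**PROPOSITION 5.3.** *Let $A$ act on each component as the five-point Dirichlet Laplacian on the unit square. There is $c>0$ such that, for every sufficiently small $h=2^{-L}$, there are $m$, $b$ and subspaces $\Omega_i\subset\mathbb R^m$ with the following property. Any componentwise method needs at least $cN\sqrt{\log N}$ nodal projections to return a feasible $x$ with*

$$
f(x)-f(\widehat x)\le\tfrac14\big(f(0)-f(\widehat x)\big).
$$

*Proof.* We normalize $A$ so that $x^TAx$ is the sum of squared differences over the grid edges. Choose $N_0\ge N/8$ disjoint pairs $(i,i')$ of adjacent nodes in $[\frac14,\frac34]^2$. For each pair, truncate the function $-\ln(4\|\xi-\xi_i\|)/|\ln4h|$ to the range $[0,1]$. Its nodal values form a grid function $\phi$ that equals one on the pair, vanishes on the boundary, and satisfies $\phi^TA\phi\le c_0/|\ln h|$ with an absolute constant $c_0$.

Assign to each pair its own group of $s=\lfloor(|\ln h|/(2c_0))^{1/2}\rfloor$ components $x^1,\dots,x^s$. For $1\le k<s$, impose $x^k=x^{k+1}$ at $i$ if $k$ is odd and at $i'$ if $k$ is even. Give the group the cost function

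$$
\tfrac12\sum_{k=1}^s(x^k)^TAx^k-x^1_{i'} .
$$

Taking all $x^k$ equal to a suitable multiple of $\phi$ shows that its constrained minimum is at most $-|\ln h|/(2c_0s)\le-s$.

If $x$ is feasible and $x^s=0$, then $x^1_{i'}$ is the sum of $s-1$ differences $\delta_k=\pm(x_i^k-x_{i'}^k)$. The cost is then at least $\sum_k(\frac12\delta_k^2-\delta_k)\ge-s/2$, so at most half of the possible decrease is achieved. By homogeneity, this remains true when we scale the loads so that each group has minimum $-1$.

Initially only the first component of a group may be nonzero. A projection at $i$ or $i'$ increases the largest index of a nonzero component by at most one, and other projections act as the identity on the group. After fewer than $N_0(s-1)/2$ projections, more than half of the groups must therefore have $x^s=0$. The error then exceeds $N_0/4$, while the initial error is $N_0$. $\square$

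## 6. Comments and conclusions

Theorem 4.3 and Corollary 4.4 show that, on uniformly refined three-dimensional meshes, arbitrary convex nodal constraints do not change the order of the cost of solving an elliptic problem, provided that a nodal projection has bounded cost and that the error is measured in expectation. No strict complementarity, regularity of the free boundary, or sign condition on $A$ is needed. The preconditioner and the blocks depend only on the meshes. Like fixed step gradient projection, the method requires an upper spectral bound, here for $CA$.

We have not optimized the constants or tested the method numerically. Our results do not cover locally refined meshes or constraints on gradients, and we do not know whether the random order can be replaced by a deterministic one. The number of components in Proposition 5.3 grows with $N$, so it remains open whether linear cost is possible in the plane for arbitrary nodal sets of a fixed dimension.
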